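# Optimal borrowing of strength in mixed effects extreme value index regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme value index (EVI) of a Pareto-type distribution with second-order parameter $\rho$ cannot be estimated from $n$ observations at a uniform rate faster than $n^{-\rho/(2\rho+1)}$. Mixed effects models have been proposed to improve area-wise estimates by borrowing strength from other areas, but the size of the possible improvement has been unknown. We determine the minimax rate for predicting the EVI of one area among $J$, when all areas have different EVIs and the slowly varying function is unknown. The result covers every $J$ and every dimension of the random effects, with no logarithmic gap. A Gaussian random intercept produces up to four phases, including the rate $(nJ^2)^{-\rho/(4\rho+1)}$. Polynomially many areas restore the rate $n^{-1/2}$, and we find the exact order required. For smooth models, we also construct a predictor that is asymptotically unbiased, normal and as efficient as if the entire model were known.

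*Keywords: Borrowing of strength; Extreme value index regression; Minimax rate; Mixed effects model; Small area estimation*

## 1 Introduction

The risk of a very large loss depends above all on the extreme value index (EVI) of its distribution. This parameter is hard to estimate, because the central part of a distribution says nothing about its tail. If the Pareto approximation has second-order parameter $\rho>0$, no estimator based on $n$ observations converges uniformly faster than $n^{-\rho/(2\rho+1)}$ (see Hall and Welsh 1984; Carpentier and Kim 2015).

Similar data are often available from many subgroups, called areas. Momoki and Yoshida (2023) combined the EVI regression of Wang and Tsai (2009) with the mixed effects model (MEM) of small area estimation. Their motivating question was whether the "borrowing of strength" improves the estimate of each area's EVI. They proved asymptotic normality for the population parameters. For the area-wise predictions, their evidence was numerical, as it is in the extension to correlated effects by Momoki and Yoshida (2026).

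Other guarantees for pooling extremes assume a common EVI (see Chen, Li, and Zhou 2022; Daouia, Padoan, and Stupfler 2021), equal parameters within latent groups (see Dupuis, Engelke, and Trapin 2023; Geng et al. 2026), or an observed covariate that determines the EVI (see Gardes and Girard 2008). In the MEM, no two areas have the same EVI, and no covariate tells us which areas are similar.

This article answers the question for that model. Its key feature is that the whole distribution of an area is determined by its random effect, through a map that is unknown but shared. The central observations can therefore locate an area relative to the others. The extremes of the other areas then reveal which EVI belongs to that location. Assuming that the shared map is a regular parametrization, we obtain two results.

- Theorem 1 gives the minimax prediction rate for every number of areas $J$. It identifies when the Hall–Welsh rate can be beaten and when $n^{-1/2}$ is attainable.
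- Theorem 2 shows that, with enough areas, ignorance of the slowly varying function costs nothing to first order. For infinitely smooth families, $J\ge n^{1/(2\rho)+\varepsilon}$ suffices.

To our knowledge, these are the first optimality results for area-wise EVIs under continuous latent heterogeneity.

Several ingredients have precedents. Pooling similar sites is the region-of-influence idea of Burn (1990), and Bonhomme, Lamadon, and Manresa (2022) use unit-level moments as proxies for latent effects. Fithian and Ting (2017) learn the score of an unknown family from related samples, for testing. We must also learn how the family is labelled by its EVI, which is visible only in the tail. Our ordering of areas combines graph distances (see Tenenbaum, de Silva, and Langford 2000) with a density filter (see Ester et al. 1996). Xu et al. (2018) exploit rankings in a different regression problem. The efficient predictor uses sample splitting as in Bickel (1982). The lower bounds combine the tail perturbation of Hall and Welsh (1984) with relabellings of the random effects, including measure-preserving rotations like those of Hyvärinen and Pajunen (1999).

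Section 2 presents the model and the predictors, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary section.

## 2 Model and method

### 2.1 Mixed effects model

We observe $(Y_{ij},X_{ij})\in\mathbb R\times\mathbb R^p$ for units $i\le n$ in areas $j\le J$. Write $x=(x_{\rm A},x_{\rm B})\in\mathbb R^d\times\mathbb R^{p-d}$. The area-wise coefficients $V_j=\theta_{\rm A}+U_j$ are unobserved and i.i.d. $N(\theta_{\rm A},\Sigma)$. The covariates are i.i.d. with law $P_X$ and independent of the $V_j$. Given all of these, the responses are independent, with
$$
P(Y_{ij}>y\mid V_j=v,X_{ij}=x)=y^{-1/\gamma(v,x)}\mathcal L(y;v,x),\qquad \gamma(v,x)=\exp(v^\top x_{\rm A}+\theta_{\rm B}^\top x_{\rm B}) \tag{1}
$$
for $y\ge1$. The slowly varying function $\mathcal L$ and the parameters $(\theta_{\rm A},\theta_{\rm B},\Sigma)$ are unknown. This is the model of Momoki and Yoshida (2023). Their application uses the random intercept case, $d=1$ and $x_{\rm A}\equiv1$.

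We predict the EVI $\gamma(V_1,\cdot)$ of area 1. The constants $\rho,s,R,K$ used below are introduced in Section 3.1.

### 2.2 Pooled estimating function

Split each area into a *matching sample* of size $n_1=\lfloor n/2\rfloor$ and a *tail sample* of size $n_2=n-n_1$. Let $\hat H_j$ be the empirical distribution function of $(X,Y)$ in the matching sample, and put $D_{jl}=\|\hat H_j-\hat H_l\|_\infty$.

The thresholds come from a quantile regression on the matching sample. With $L=(\log n)/4$, let $\tilde\vartheta_j$ minimize $\sum_i(u_i^+-e^{-L}u_i)$ over $\|\vartheta\|\le R+1+K$, where
$$
u_i=\log\log(Y_{ij}\vee e)-\log L-\vartheta^\top X_{ij}.
$$
For a tail level $t$, set $\omega_j(x)=t^{-\exp(\tilde\vartheta_j^\top x)}$.

We also use the matching samples to select a set $\mathcal A$ of $N$ areas and to give each a coordinate $w_j$. We then fit a curve $V_j\approx q_\alpha(w_j)$, in which $w=0$ corresponds to area 1. For a vector $\mathbf f(w)$ of monomials, define
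$$
\eta_j(x)=q_\alpha(w_j)^\top x_{\rm A}+\beta^\top x_{\rm B},\qquad \psi_j(x)=(\mathbf f(w_j)\otimes x_{\rm A},\,x_{\rm B}),
$$
$$
\Psi(\alpha,\beta)=\frac1{Nn_2t}\sum_{j\in\mathcal A}\ \sum_{i:\,Y_{ij}>\omega_j(X_{ij})}\psi_j(X_{ij})\left[e^{-\eta_j(X_{ij})}\log\frac{Y_{ij}}{\omega_j(X_{ij})}-1\right], \tag{2}
$$
where $i$ runs over the tail sample. Let $(\hat\alpha,\hat\beta)$ minimize $\|\Psi\|$, with $\beta\in[-K,K]^{p-d}$. Our predictor is $\hat V=q_{\hat\alpha}(0)$, together with $\hat\theta_{\rm B}=\hat\beta$. If any step is undefined, we return zero.

### 2.3 Three choices of areas and coordinates

Let $\delta$ be the desired accuracy, and take $t=\delta^{1/\rho}$.

**(N) Neighbours.** Let $N=\lceil J\delta^d\rceil$. The set $\mathcal A$ consists of area 1 and the $N-1$ other areas with smallest $D_{1j}$. Take $w_j=0$, $\mathbf f=1$ and $q_\alpha\equiv\alpha\in[-R-1,R+1]^d$.

**(P) Local polynomials, for $s>1$.** Let $h=\delta^{1/s}$ and $\mathcal A=\{j\ge2:D_{1j}\le h\}$. Put $w_j=h^{-1}(\hat H_j(z_k)-\hat H_1(z_k))_{k\le d}$, where $z_1,\dots,z_d\in\mathbb R^{p+1}$ maximize the smallest eigenvalue of $\sum_{\mathcal A}w_jw_j^\top$. Let $\mathbf f$ list the monomials of degree less than $s$. Let $q_\alpha$ be a polynomial in these monomials, with constant term in $[-R-1,R+1]^d$ and other coefficients in $[-1,1]^d$.

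**(R) Ranks, for $d=1$.** Fix large constants $A<B$ and a small constant $h_0$. Put $h=h_0\min(1,J\delta^2)$ and $N=\lfloor h_0Jh\rfloor$.

1. Call area $k$ a vertex if $D_{1k}\le3K^4h$ and at least $J\delta$ areas $j$ satisfy $D_{kj}\le A\delta$. Join two vertices if $D_{kk'}\le B\delta$.
2. Let $k_*$ be the vertex for which $D_{1k_*}$ is closest to $2K^2h$.
3. Sort $\mathcal W=\{j:D_{1j}\le h\}$ by the graph distance from $k_*$ to the vertex nearest to $j$, breaking ties by label. Let ${\rm rk}_j$ be the position of $j$ minus that of area 1.

Take $\mathcal A=\{j\in\mathcal W:1\le{\rm rk}_j\le N\}$, $w_j={\rm rk}_j/N$, $\mathbf f(w)=(1,w,w^2)^\top$ and
$$
q_\alpha(w)=v+\sigma\left[\Phi^{-1}\{\Phi(\lambda)+Nw/J\}-\lambda\right],\qquad\alpha=(v,\sigma,\lambda). \tag{3}
$$
Here $\Phi$ is the standard normal distribution function, $|v|\le R$, $K^{-1}\le\sigma^2\le K$ and $|\lambda|\le K^{1/2}(R+K)$. Both signs of $\sigma$ are allowed, because the direction of the ordering is unknown.

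### 2.4 Efficient predictor

Let $s>1$ and $J\ge n^\nu$, where $\nu>1/(2\rho)+d/(2s)$, and keep $\lceil n^\nu\rceil$ areas. Take $\delta=n^{-1/2-\kappa}$, with $\kappa>0$ so small that
$$
1/2+\kappa<s/2,\qquad (1/2+\kappa)(2+1/\rho+d/s)\le1+\nu. \tag{4}
$$

First, apply (P) to $\lfloor n/\log n\rfloor$ units per area, split into two halves. Put $\tilde V_1=q_{\hat\alpha}(0)$ and $\tilde V_j=q_{\hat\alpha}(w_j)$ for $j\in\mathcal A$.

Second, enumerate $\mathbb Q^{p+1}$ as $z_1,z_2,\dots$, let $k=\lceil\log n\rceil$, and put $\mathbf b(z)=(\mathbf 1\{z\le z_l\})_{l\le k}$. The $l$th row of $\hat\Gamma$ is the least squares coefficient of $\hat H_j(z_l)-\hat H_1(z_l)$ on $\tilde V_j-\tilde V_1$, over $j\in\mathcal A$ and without intercept. With $\hat\Omega$ the covariance matrix of $\mathbf b$ under $\hat H_1$, define
$$
\hat\Xi=(\hat\Omega+k^{-1}{\rm Id})^{-1}\hat\Gamma,\qquad\hat{\mathcal I}=\hat\Gamma^\top\hat\Xi,\qquad T=\hat{\mathcal I}^{-1}\hat\Xi^\top\mathbf b.
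$$

Third, let $\bar T_1$ be the mean of $T$ over all unused units of area 1. For $j\in\mathcal A$, let $\bar T_j$ be its mean over half of the unused units, and take the other half as a new tail sample. Refit the polynomial by (2), with the same $\mathcal A$ and thresholds but with $w_j=(\bar T_j-\bar T_1)/h$.

## 3 Asymptotic properties

We let $n\to\infty$ and allow any sequence $J=J_n\ge1$.

### 3.1 Conditions

Let $P_v$ be the law of $(X_{ij},Y_{ij})$ given $V_j=v$, and let $H_v$ be its distribution function. Fix $P_X$ and constants $\rho>0$ and $s,R,K\ge1$. Put $\mathbb B=\{v:\|v\|\le R+1\}$. The class $\mathcal M$ consists of all models (1) that satisfy the following conditions.

- **(A1)** $\|X\|\le K$ almost surely, $E[XX^\top]\succeq K^{-1}{\rm Id}$, $\|\theta_{\rm A}\|\vee\|\theta_{\rm B}\|\le K$, and the eigenvalues of $\Sigma$ lie in $[K^{-1},K]$.
- **(A2)** For $v\in\mathbb B$, $\|x\|\le K$ and $y\ge1$, we have $|\mathcal L(y;v,x)-c_0(v,x)|\le Ky^{-\rho/\gamma(v,x)}$, where $c_0(v,x)\in[K^{-1},K]$.
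- **(A3)** For $v\in\mathbb B$ and $v'\in\mathbb R^d$, we have $\|H_v-H_{v'}\|_\infty\ge K^{-1}\min(\|v-v'\|,1)$.
- **(A4)** For every $z$, the map $v\mapsto H_v(z)$ is $K$-Lipschitz on $\mathbb B$ and has $C^s(\mathbb B)$ norm at most $K$.

The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of the highest ones, with exponent $s-\lceil s\rceil+1$. Thus $s=1$ requires only Lipschitz continuity.

(A2) is the usual second-order bound. (A3) and (A4) say that the unknown family $\{P_v\}$ is identifiable and regular. They assume no parametric form and no monotonicity. With bounded covariates, the Pareto, Student and Burr families simulated by Momoki and Yoshida (2023) satisfy the conditions for every $s$, with suitable $\rho$ and $K$.

### 3.2 Minimax rate

Define
$$
m(\delta)=\begin{cases}\max\{1,\ J\delta^{1/s},\ \min(J,J^2\delta^2)\},&d=1,\\ \max\{1,\ J\delta^{d/s}\},&d\ge2.\end{cases}
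$$
This is the number of areas from which strength can be borrowed at accuracy $\delta$. Define $\delta_*$ and $r$ by
$$
n\,m(\delta_*)\,\delta_*^{2+1/\rho}=1,\qquad r=\max(n^{-1/2},\delta_*). \tag{5}
$$
Taking the infimum over all predictors, let
$$
\mathcal R_n(u)=\inf_{\hat V}\sup_{\mathcal M}P\left(\|\hat V-V_1\|\ge u\ \middle|\ \|V_1\|\le R\right).
$$

**Theorem 1.** *The minimax rate is $r$, in the following sense.*

*(a) $\lim_{M\to\infty}\limsup_n\mathcal R_n(Mr)=0$. The predictors of Section 2.3 attain this rate conditionally on $V_1=v_1$, uniformly in $\|v_1\|\le R$. They attain it also for $\theta_{\rm B}$, and hence for $\gamma(V_1,x)$ with $\|x\|\le K$.*

*(b) If $K\ge K_0(P_X,\rho,s,R)$, then $\liminf_n\mathcal R_n(cr)>0$ for some $c>0$.*

**Remark 1.** The conditional mode predictor of Momoki and Yoshida (2023) uses the other areas only through estimates of $(\theta_{\rm A},\theta_{\rm B},\Sigma)$. If the true values are inserted, it becomes a function of the data of area 1. Our lower bound for $J=1$ holds with these parameters known. Hence, even with perfect parameter estimates, its worst-case rate is no better than $n^{-\rho/(2\rho+1)}$, whatever $J$ is. The gain in Theorem 1 comes from sharing $\mathcal L$.

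**Remark 2.** The term $J^2\delta^2$ is due to normality. Counting the areas that lie between two effects at distance $h$ measures that distance with error $(h/J)^{1/2}$. This error is at most $\delta$ up to $h=J\delta^2$, and such a window contains about $J^2\delta^2$ areas. For $d\ge2$, there are relabellings that preserve the normal law, so the gain disappears.

Suppose instead that the density of $V_j$ is only known to be bounded above, and bounded below on $\mathbb B$. Then the formula for $d\ge2$ also gives the rate for $d=1$. Indeed, (N) and (P) use only these bounds. For the lower bound, take $h=\delta^{1/s}$ in Case 2 of Proposition 1 and choose the law of $V_j$ so that $W_j\sim N(0,1)$.

**Remark 3.** Conditions (A1) and (A2) alone permit no gain. In the construction of Lemma 7, let $\tau$ send each cube of a grid of side $\delta=n^{-\rho/(2\rho+1)}$ to its centre. By (14), the Hall–Welsh bound then persists even when the model is known.

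For a scalar random effect and the weakest smoothness, solving (5) gives the following phases.

**Corollary 1.** *For $d=s=1$, the minimax rate is as follows.*

| Number of areas | Rate | Phase |
|---|---|---|
| $J\le n^{\rho/(2\rho+1)}$ | $n^{-\rho/(2\rho+1)}$ | no gain |
| $n^{\rho/(2\rho+1)}\le J\le\min\{n^{2\rho},n^{(2\rho+1)/(4\rho)}\}$ | $(nJ^2)^{-\rho/(4\rho+1)}$ | partial pooling |
| $n^{2\rho}\le J\le n^{1/(2\rho)}$, when $\rho<1/2$ | $(nJ)^{-\rho/(2\rho+1)}$ | complete pooling |
| $J\ge\max\{n^{1/(2\rho)},n^{(2\rho+1)/(4\rho)}\}$ | $n^{-1/2}$ | parametric |

In the third phase, the rate is the same as if all areas were identical. In its interior $nt\to0$, so most areas contribute no exceedance at all.

### 3.3 Asymptotic normality and efficiency

**Theorem 2.** *Let $s>1$ and $J\ge n^\nu$, with $\nu>1/(2\rho)+d/(2s)$. Fix a model in $\mathcal M$ and a point $\|v_1\|\le R$ at which $\{P_v\}$ is differentiable in quadratic mean, with score $\dot\ell$ and Fisher information $\mathcal I$. Then $\mathcal I$ is nonsingular. Conditionally on $V_1=v_1$, the predictor of Section 2.4 satisfies*
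$$
\sqrt n(\hat V-V_1)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}\dot\ell(X_{i1},Y_{i1})+o_P(1)\xrightarrow{D}N(0,\mathcal I^{-1}).
$$
*Moreover, $\sqrt n(\hat\theta_{\rm B}-\theta_{\rm B})\to0$ and $\hat{\mathcal I}\to\mathcal I$ in probability.*

**Remark 4.** The matrix $\mathcal I^{-1}$ is the efficiency bound for an analyst who knows the entire model. The theorem also gives the asymptotically exact interval
$$
\hat V^\top x_{\rm A}+\hat\theta_{\rm B}^\top x_{\rm B}\pm\Phi^{-1}(1-a/2)\,(x_{\rm A}^\top\hat{\mathcal I}^{-1}x_{\rm A}/n)^{1/2}
$$
of level $1-a$ for $\log\gamma(V_1,x)$, when $x_{\rm A}\ne0$. It needs no bias correction, and only lower bounds on $\rho$ and $s$ are required.

By Theorem 1, a uniform rate $n^{-1/2}$ is impossible for every $s$ when $J=o(n^{1/(2\rho)})$. For $d\ge2$, it is impossible when $J=o(n^{1/(2\rho)+d/(2s)})$. In the Burr example of Momoki and Yoshida (2023), $\rho=1$, so $n^{1/2+\varepsilon}$ areas suffice for efficiency.

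## 4 Discussion

In the MEM, borrowing of strength changes the rate at which an area's EVI can be learned. With enough areas, it makes the problem parametric. The number of areas needed is governed by the second-order parameter and by the dimension and smoothness of the heterogeneity.

These conclusions rely on the assumption in (1) that areas differ only through their random effects. If each area has an unrelated slowly varying function, the lower bound for $J=1$ applies again. A test of this assumption would therefore be useful. Our predictors also use the constants of $\mathcal M$, and we have not studied their finite-sample behaviour. Data-driven tuning, dependence between areas and extreme quantiles are left for future research.

## Supplementary material: Proof of theorems

The letters $c$ and $C$ denote positive constants that may change between lines. In the upper bounds, we condition on $V_1=v_1$, and we assume $J\le n^C$, $n^{-C}\le t\to0$ and $n_1,n_2\ge n/(4\log n)$. Lemmas 1–6 hold uniformly over $\mathcal M$ and $\|v_1\|\le R$. The abbreviation w.h.p. means with probability tending to one. The density of $V_j$ is at most $C$ everywhere and at least $c$ on $\mathbb B$.

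We use two standard inequalities.

- For a bounded class of functions with polynomial uniform covering numbers, the largest deviation of the means of $n_1$ i.i.d. observations from their expectations exceeds $u$ with probability at most $Ce^{-cn_1u^2}$ (see van der Vaart and Wellner 1996, Theorem 2.14.9).
- Suppose that two laws have Kullback–Leibler divergence at most $C$ and targets at least $2u$ apart. Then the two probabilities of an error of at least $u$ sum to at least $e^{-C}/2$ (see Tsybakov 2009, Lemma 2.6).

Put $e_j=\|\hat H_j-H_{V_j}\|_\infty$ and $\varepsilon_n=n^{-1/2}\log^2n$. The first inequality gives
$$
P(e_j>u\mid V_j)\le Ce^{-cn_1u^2},\qquad\max_je_j\le\varepsilon_n\quad\text{w.h.p.} \tag{6}
$$
By (A3) and (A4),
$$
K^{-1}\min(\|V_j-V_l\|,1)-e_j-e_l\le D_{jl}\le K\|V_j-V_l\|+e_j+e_l. \tag{7}
$$
The left inequality needs one of $V_j,V_l$ in $\mathbb B$, and the right one needs both.

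### S.1 Thresholds and the estimating function

Write $\vartheta_j=(V_j,\theta_{\rm B})$.

**Lemma 1.** *W.h.p., $\|\tilde\vartheta_j-\vartheta_j\|\le C/\log n$ for all $j$ with $V_j\in\mathbb B$.*

*Proof.* Suppose $\xi=\tilde\vartheta_j-\vartheta_j\ne0$, and evaluate the residuals $u_i$ at $\tilde\vartheta_j$. The derivative of the objective in the direction $-\xi$ is nonnegative, so
$$
\sum_i\xi^\top X_{ij}(\chi_i-e^{-L})\ge0,\qquad\chi_i=\mathbf 1\{u_i>0\}+\mathbf 1\{u_i=0,\ \xi^\top X_{ij}>0\}.
$$
After division by $\|\xi\|$, the summands are built from bounded linear functions and indicators of half-spaces. The deviation inequality and a union bound therefore give, w.h.p. for all $j$,
$$
E_X[\xi^\top X\{\pi(X)-e^{-L}\}]\ge-n^{-1/3}\|\xi\|,
$$
where $\pi(x)$ is the probability that $\chi=1$ for a new unit with covariate $x$.

By (A2), $\pi(x)/\exp(-Le^{\xi^\top x})\in[1/(2K),2K]$ for large $n$. Hence, for a large constant $C_1$,

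- $\pi(x)\le e^{-L}/2$ when $\xi^\top x\ge C_1/L$;
- $\pi(x)\ge2e^{-L}$ when $\xi^\top x\le-C_1/L$;
- $\pi(x)\le Ce^{-L}$ otherwise.

The expectation is thus at most $-e^{-L}(E|\xi^\top X|/2-C/L)$. By (A1), $E|\xi^\top X|\ge\|\xi\|/K^2$. Since $e^Ln^{-1/3}\to0$, we obtain $\|\xi\|\le C/L$. ∎

Put $\pi_j(x)=t^{-1}c_0(V_j,x)\,\omega_j(x)^{-1/\gamma(V_j,x)}$. Since $\log(1/t)\le C\log n$, Lemma 1 gives $c\le\pi_j\le C$ w.h.p. for all $j$ with $V_j\in\mathbb B$. Define
$$
\bar\Psi(\alpha,\beta)=\frac1N\sum_{j\in\mathcal A}E_X\left[\psi_j(X)\pi_j(X)\left\{e^{\vartheta_j^\top X-\eta_j(X)}-1\right\}\right].
$$
Let $\mathcal F$ be generated by the random effects and all data outside the tail samples.

**Lemma 2.** *Let $\alpha_0$ be an admissible $\mathcal F$-measurable value, and let $\eta_j^0$ be $\eta_j$ at $(\alpha_0,\theta_{\rm B})$. Suppose that the following hold w.h.p.*

*(i) $V_j\in\mathbb B$ and $\|w_j\|\le C$ on $\mathcal A$, and $N^{-1}\sum_{\mathcal A}\mathbf f(w_j)\mathbf f(w_j)^\top\succeq c\,{\rm Id}$.*

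*(ii) For each $(\alpha,\beta)$, there is $\xi=\xi(\alpha,\beta)$ such that $|\eta^0_j(x)-\eta_j(x)-\xi^\top\psi_j(x)|\le\epsilon_0\|\xi\|$ for $j\in\mathcal A$ and $\|x\|\le K$.*

*If $\epsilon_0$ is a sufficiently small constant, then*
$$
\|\xi(\hat\alpha,\hat\beta)\|\le C\|\bar\Psi(\alpha_0,\theta_{\rm B})\|+O_P\{t^\rho+(Nn_2t)^{-1/2}\}.
$$
*Moreover, $\|\bar\Psi(\alpha_0,\theta_{\rm B})\|\le C\Delta$ w.h.p., where $\Delta=N^{-1}\sum_{\mathcal A}\|V_j-q_{\alpha_0}(w_j)\|$.*

*Proof.* Condition on $\mathcal F$. By (A2), uniformly in $u\ge0$,
$$
P(Y_{ij}>\omega_j(x)e^u\mid\mathcal F,X_{ij}=x)=te^{-u/\gamma(V_j,x)}\{\pi_j(x)+O(t^\rho)\}.
$$
Integration gives $E[\Psi\mid\mathcal F]=\bar\Psi+O(t^\rho)$ uniformly. It also shows that $\Psi-E[\Psi\mid\mathcal F]$, and each of its derivatives of fixed order in $(\alpha,\beta)$, has conditional second moment at most $C/(Nn_2t)$. The parameter set is a union of at most two fixed boxes. Sobolev's inequality on these boxes gives
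$$
\sup\|\Psi-\bar\Psi\|=O_P\{t^\rho+(Nn_2t)^{-1/2}\}.
$$
By the minimizing property,
$$
\|\bar\Psi(\hat\alpha,\hat\beta)-\bar\Psi(\alpha_0,\theta_{\rm B})\|\le2\|\bar\Psi(\alpha_0,\theta_{\rm B})\|+2\sup\|\Psi-\bar\Psi\|.
$$
By the mean value theorem, the difference on the left is an average of $\psi_j(\eta_j^0-\eta_j)$ with weights in $[c,C]$. Conditions (i) and (A1) give $N^{-1}\sum E_X[\psi_j\psi_j^\top]\succeq c\,{\rm Id}$. By (ii), the inner product of the difference with $\xi$ is therefore at least $(c-C\epsilon_0)\|\xi\|^2$. This proves the first claim. The second holds because all exponents in $\bar\Psi$ are bounded. ∎

For polynomial curves, (ii) holds with $\epsilon_0=0$, and $\xi$ is the difference of the coefficient vectors.

### S.2 Neighbours and local polynomials

**Lemma 3.** *If $n^{-1/2}\le\delta\to0$, then (N) satisfies (i), and $\Delta=O_P(\delta)$ for $\alpha_0=v_1$.*

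*Proof.* The case $N=1$ is trivial. Otherwise $J\delta^d>1$. For a large fixed $M$, the number of $j\ge2$ with $\|V_j-v_1\|\vee e_j\le M\delta$ is binomial with mean at least $cM^dJ\delta^d$. With probability at least $1-C/M$, this number is at least $N$ and $e_1\le M\delta$.

On this event and that of (6), inequality (7) gives $\|V_j-v_1\|\le CM\delta+Ke_j=o(1)$ on $\mathcal A$. Each $j\in\mathcal A$ therefore has $\|V_j-v_1\|\le2CM\delta$ or $\|V_j-v_1\|\le2Ke_j$. By (6), the expected sum of $\|V_j-v_1\|$ over all areas of the second kind is at most
$$
CJ\int\|u\|e^{-cn\|u\|^2}du\le CJn^{-(d+1)/2}\le CN\delta.\qquad∎
$$

**Lemma 4.** *Let $s>1$, $h\to0$, $\varepsilon_n=o(h)$ and $Jh^d\to\infty$. Then w.h.p. (P) has $N\asymp Jh^d$, and (i) holds both for $w_j$ and for $u_j=(V_j-v_1)/h$. Moreover, there is an admissible $\alpha_0$ with $q_{\alpha_0}(0)=v_1$ and*
$$
\|V_j-q_{\alpha_0}(w_j)\|\le C(h^s+e_1+e_j),\qquad j\in\mathcal A. \tag{8}
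$$
*In particular, $\Delta=O_P(h^s+n_1^{-1/2})$.*

*Proof.* By (6) and (7), $\mathcal A$ contains every $j\ge2$ with $\|u_j\|\le1/(2K)$, and no $j$ with $\|u_j\|>2K$. The law of large numbers on these two balls gives $N\asymp Jh^d$ and (i) for $u_j$.

For $\mathbf z=(z_1,\dots,z_d)$, let $M_{\mathbf z}$ be the Jacobian at $v_1$ of $\mu(v)=(H_v(z_k))_{k\le d}$. By (A4), $w_j=M_{\mathbf z}u_j+o(1)$, uniformly in $j\in\mathcal A$ and $\mathbf z$. By (A3) and (A4),
$$
\sup_z|a^\top\nabla_vH_{v_1}(z)|\ge\|a\|/K,\qquad a\in\mathbb R^d. \tag{9}
$$
Choose $z_1,\dots,z_d$ successively by (9), each time with $a$ orthogonal to the previous gradients. This gives $|\det M_{\mathbf z}|\ge(2K)^{-d}$. The maximized eigenvalue in (P) is thus at least $cN$. Since the $u_j$ are bounded, the selected $M_{\mathbf z}$ has smallest singular value at least $c$. Invertible linear maps preserve polynomial degree, so (i) holds for $w_j$.

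By the inverse function theorem, $\mu$ has a local inverse of bounded $C^s$ norm on a ball of fixed radius around $\mu(v_1)$. Let $q_{\alpha_0}$ be the Taylor polynomial of $w\mapsto\mu^{-1}(\mu(v_1)+hw)$ at zero. Its nonconstant coefficients are $O(h)$. Since $\mu(v_1)+hw_j=\mu(V_j)+O(e_1+e_j)$, we obtain (8). Finally, (6) gives $E\sum_{j\ge2}e_j\mathbf 1\{\|u_j\|\le2K\}\le CJh^dn_1^{-1/2}$. ∎

### S.3 Ranks

In this subsection, $d=1$, $\delta=r$ and $m(\delta)=\min(J,J^2\delta^2)\to\infty$. Since $\delta\le n^{-\rho/(2\rho+1)}$, (5) gives
$$
(n\delta^2)(J\delta)^2\ge n^{1/(2\rho+1)}. \tag{10}
$$
Together with $J\delta\to\infty$, this implies $\delta+\varepsilon_n=o(h)$.

**Lemma 5.** *For suitable $A,B$ and all small $h_0$, w.h.p. there is a sign $\varsigma$ such that, for $j,l\in\mathcal W$,*
$$
\varsigma(V_l-V_j)>C_*(\delta+e_j+e_l)\quad\Longrightarrow\quad{\rm rk}_l>{\rm rk}_j, \tag{11}
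$$
*where $C_*$ is a constant.*

*Proof.* Take $4K^5h_0\le1$ and $\mathbb I=[v_1-4K^5h,v_1+4K^5h]\subset\mathbb B$. We choose a large $a$, then $A=(K+2)a$, then a large $b\ge A$, and finally $B=3b$. Call area $j$ *good* if $e_j\le a\delta$.

*Step 1.* We show that two events hold w.h.p.

- (E1) Every subinterval of $\mathbb I$ of length $a\delta$ contains the effects of at least $J\delta$ good areas.
- (E2) For every $l$, fewer than $J\delta$ areas $j$ satisfy both $e_j>b\delta$ and $|V_j-V_l|\le4Ke_j$.

For (E1), partition $\mathbb I$ into $O(h/\delta)=O(J\delta)$ intervals with lengths between $a\delta/4$ and $a\delta/2$. For large $a$, an area $j\ge2$ is good and falls in a given interval with probability at least $3\delta$. By Chernoff's bound, (E1) fails with probability at most $CJ\delta e^{-cJ\delta}\to0$.

For (E2), condition on $V_l$. By (6), an area $j\notin\{1,l\}$ satisfies both inequalities with probability at most
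$$
C\int e^{-cn\max\{b\delta,\,|u|/(4K)\}^2}du\le Cn^{-1/2}e^{-cb^2}\le\delta/4
$$
for large $b$. Hence (E2) fails with probability at most $Je^{-cJ\delta}$. It can fail only if some $e_j>b\delta$, so this probability is also at most $CJe^{-cn\delta^2}$. By (10) and $J\le n^C$, the smaller of the two bounds tends to zero.

We now work on (E1), (E2) and the event of (6).

*Step 2.* We give each vertex $k$ a location. By (7), all areas within $A\delta$ of $k$ have their effects in $\mathbb I$. Let $l$ be the one with smallest $e_l$. If $e_l>b\delta$, each of these areas $j$ has $e_j>b\delta$ and
$$
|V_j-V_l|\le K(2A\delta+e_j+e_l)\le4Ke_j,
$$
contrary to (E2). Thus $e_l\le b\delta$, and the location $u_k=V_l\in\mathbb I$ satisfies $\|\hat H_k-H_{u_k}\|_\infty\le2b\delta$.

Conversely, by (E1) and (7), every good area with $|V_j-v_1|\le2.5K^3h$ is a vertex.

*Step 3.* We compare graph distances with locations. By (A3), the locations of adjacent vertices differ by at most $7Kb\delta$. Now suppose that $u_k$ and $u_{k'}$ lie within $2.2K^3h$ of $v_1$. Cover the segment between them by consecutive intervals of length $a\delta$, and pick a good area in each. These areas form a path from $k$ to $k'$. Hence, for such vertices,
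$$
\frac{|u_k-u_{k'}|}{7Kb\delta}\le{\rm dist}(k,k')\le2+\frac{|u_k-u_{k'}|}{a\delta}. \tag{12}
$$

*Step 4.* By (A3) and continuity, some $v\in[v_1,v_1+2K^3h]$ has $\|H_v-H_{v_1}\|_\infty=2K^2h$. A good vertex has its effect within $a\delta$ of $v$. Therefore $D_{1k_*}=2K^2h+o(h)$, and
$$
2Kh-o(h)\le|u_{k_*}-v_1|\le2K^3h+o(h).
$$
Let $\varsigma$ be the sign of $v_1-u_{k_*}$. By symmetry, assume $\varsigma=1$.

Take vertices with locations $u_k<u_{k'}$ within $1.5Kh$ of $v_1$. A shortest path from $k_*$ to $k'$ starts to the left of $u_k$. It thus visits a vertex $k''$ with $|u_{k''}-u_k|\le7Kb\delta$. By (12),
$$
{\rm dist}(k_*,k')={\rm dist}(k_*,k'')+{\rm dist}(k'',k')\ge{\rm dist}(k_*,k)-C+\frac{u_{k'}-u_k}{7Kb\delta}.
$$
So $k'$ is strictly farther from $k_*$ than $k$ whenever $u_{k'}-u_k>C\delta$.

Finally, each $j\in\mathcal W$ has $|V_j-v_1|\le Kh+o(h)$. By (E1), its nearest vertex $k$ satisfies $D_{jk}\le e_j+(K+1)a\delta$. Hence $|u_k-V_j|\le C(\delta+e_j)=o(h)$, and (11) follows. ∎

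**Lemma 6.** *For small $h_0$, (R) satisfies (i) and (ii) with $\Delta=O_P(\delta)$. The vector $\xi(\alpha,\beta)$ contains $v_1-q_\alpha(0)$ and $\theta_{\rm B}-\beta$.*

*Proof.* Let $G$ be the distribution function of $V_j$. Take $\alpha_0=(v_1,\sigma_0,\lambda_0)$, with $\sigma_0=\varsigma\Sigma^{1/2}$ and $\lambda_0=(v_1-\theta_{\rm A})/\sigma_0$. Then
$$
q_{\alpha_0}(w_j)=G^{-1}\{G(v_1)+\varsigma\,{\rm rk}_j/J\}.
$$

*Step 1.* Let $\mathbb I_1=\{v:|v-v_1|\le h/(2K)\}$. W.h.p., every area with its effect in $\mathbb I_1$ belongs to $\mathcal W$. For small $h_0$, w.h.p. each of the two intervals $v_1\pm[h/(8K),h/(4K)]$ contains more than $N$ effects. By (11), $\mathcal A$ then has exactly $N$ members, all with effects in $\mathbb I_1$. Their coordinates are $1/N,\dots,1$, so (i) holds.

*Step 2.* Define
$$
S_j=\#\{l:V_l\le V_j\}-\#\{l:V_l\le v_1\},\qquad\iota_j=\#\{l:|V_l-V_j|\le C_*(\delta+e_j+e_l)\}.
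$$
If $V_j\in\mathbb I_1$, all areas between $v_1$ and $V_j$ lie in $\mathcal W$. Hence (11) gives $|\varsigma\,{\rm rk}_j-S_j|\le\iota_j+\iota_1$. For $j\ge2$ with $V_j\in\mathbb I_1$, (6) and the binomial variance give
$$
E[\iota_j+\iota_1\mid V_j]\le CJ\delta,\qquad E\big[\,|S_j-J\{G(V_j)-G(v_1)\}|\ \big|\ V_j\big]\le C(1+\sqrt{Jh})\le CJ\delta.
$$
The expected number of such $j$ is $O(Jh)=O(N)$. By Markov's inequality,
$$
N^{-1}\sum_{\mathcal A}|G(V_j)-G(v_1)-\varsigma\,{\rm rk}_j/J|=O_P(\delta).
$$
For small $h_0$, $G^{-1}$ is Lipschitz on the range involved, so $\Delta=O_P(\delta)$.

*Step 3.* We verify (ii). Write $y=Nw/J\le y_0=N/J$, and regard $Q(y)=q_{\alpha_0}-q_\alpha$ as a function of $y$. The first two $y$-derivatives of (3) at zero are $\sigma/\Phi'(\lambda)$ and $\sigma\lambda/\Phi'(\lambda)^2$. Their ratio $\lambda/\Phi'(\lambda)$ has positive derivative. Hence $(\sigma,\lambda)$ is a Lipschitz function of these two derivatives on the compact parameter set, and
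$$
\sup_{0\le y\le y_0}|Q'''(y)|\le C\{|Q'(0)|+|Q''(0)|\}.
$$
Take $\xi=(Q(0),\,y_0Q'(0),\,y_0^2Q''(0)/2,\,\theta_{\rm B}-\beta)$. Taylor's formula gives (ii) with $\epsilon_0\le Cy_0\le Ch_0^2$. The smallness of $\epsilon_0$ required in Lemma 2 does not depend on $h_0$, so it holds for small $h_0$. ∎

### S.4 Lower bounds

Here $\delta=\delta_*\to0$, $t=\delta^{1/\rho}$, $\Lambda=\log(1/t)$, $\theta_{\rm B}=0$ and $\Sigma={\rm Id}$. Fix a smooth function $S$ with $S=0$ on $(-\infty,0]$, $0\le S'\le1$, and $S'=1$ on $[1,\infty)$. For $\|w-v\|\le C\delta$, let $Q_{w,v}$ be the law under which $X\sim P_X$ and, for $y\ge1$,
$$
P(Y>y\mid x)=\exp\{-\zeta-gS(\zeta-\Lambda)\},\qquad\zeta=\frac{\log y}{\gamma(w,x)},\quad g=\frac{\gamma(w,x)}{\gamma(v,x)}-1=O(\delta). \tag{13}
$$
This law is Pareto with label $w$ down to tail probability $t$, but its EVI is $\gamma(v,x)$.

**Lemma 7.** *Let $\tau$ be a bijection of $\mathbb R^d$ with $\|\tau(v)-v\|\le C\delta$. Suppose that the Lipschitz constants of $\tau$ and $\tau^{-1}$ and the $C^s(\mathbb B)$ norm of $\tau$ are bounded. Then $P_v=Q_{\tau(v),v}$ satisfies (A2)–(A4) for $K\ge K_0$ and large $n$. Moreover, for $v,v'$ within $C\delta$ of $w$,*
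$$
{\rm KL}(Q_{w,v}\,\|\,Q_{w,v'})\le Ct\delta^2. \tag{14}
$$

*Proof.* The slowly varying function in (13) is $\exp[g\{\zeta-S(\zeta-\Lambda)\}]$. For $\zeta\ge\Lambda+1$, it equals a constant $c_0=1+o(1)$. For smaller $\zeta$, it differs from $c_0$ by at most
$$
C\delta(\Lambda+1-\zeta)\le C\delta e^{\rho(\Lambda-\zeta)}=Ce^{-\rho\zeta}\le Cy^{-\rho/\gamma(v,x)}.
$$
This proves (A2).

Let $H^0_w$ be the distribution function of the Pareto law $Q_{w,w}$. It has bounded $w$-derivatives of every order. The map $w\mapsto H_w^0$ and its derivative are injective, because $P(a^\top X_{\rm A}\neq0)>0$ for $a\ne0$. As $\|w\|\to\infty$, a positive mass of $Y$ escapes to $1$ or to $\infty$. By compactness, $H^0$ satisfies (A3) on the ball of radius $R+2$, with some constant.

The survival function in (13) equals $e^{-\zeta}$ for $\zeta\le\Lambda$. For larger $\zeta$, their difference and each of its derivatives in $(w,v)$ are bounded by $Ce^{-\zeta/2}\le Ct^{1/2}$. Hence $H_v-H^0_{\tau(v)}$ tends to zero in supremum norm, in global Lipschitz constant and in $C^s(\mathbb B)$. Conditions (A3) and (A4) follow.

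The likelihood ratio in (14) equals one for $\zeta\le\Lambda$. Otherwise, it differs from one by at most $C\delta e^{(\zeta-\Lambda)/4}$. The $\chi^2$ divergence is therefore at most $Ct\delta^2$, which gives (14). ∎

**Proposition 1.** *For $K\ge K_0$, we have $\liminf_n\mathcal R_n(c\delta_*)>0$.*

*Proof. Step 1.* We construct disjoint cells and a bijection $\tau_k$ of each cell. Fix a smooth nonzero function $\chi$ supported in $(0,1)$, with $|\chi'|\le1/2$.

*Case 1: $d=1$ and $J\delta^2>1$.* Use the single cell $\mathbb R$, with $\tau_1(v)=v-\delta$, and put $h=1$. Set $\theta_{\rm A}=\delta$ when $\tau_1$ is applied. In all other models below, $\theta_{\rm A}=0$.

*Case 2: $d=1$ and $J\delta^2\le1$.* Put $h=\max(\delta^{1/s},J\delta^2)$. Take $\lfloor1/h\rfloor$ cells $(a_k,a_k+h)\subset[0,1]$, with $\tau_k(v)=v+\delta\chi\{(v-a_k)/h\}$.

*Case 3: $d\ge2$.* Put $h=\delta^{1/s}$. Apply $\Phi$ to each coordinate, and place of order $h^{-d}$ disjoint balls of radius $h$ in the image of the unit ball. In the ball with centre $a_k$, rotate the first two coordinates of $y-a_k$ by the angle $(\delta/h)\chi(\|y-a_k\|/h)$. This map preserves Lebesgue measure, and its inverse is the opposite rotation. Transforming back gives cells and maps $\tau_k$ that preserve $N(0,{\rm Id})$.

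For a binary vector $\omega$, let $\tau_\omega$ equal $\tau_k$ on each cell with $\omega_k=1$, and the identity elsewhere. The derivatives of order $l$ of $\tau_\omega-{\rm id}$ are $O(\delta h^{-l})$, and $\delta\le h^s$. Lemma 7 therefore gives a model in $\mathcal M$ for each $\omega$. In all three cases, $1+Jh^d\le2m(\delta)$.

Each cell contains a subset, its *core*, on which $\|\tau_k^{-1}(w)-w\|\ge2c\delta$ and both $w$ and $\tau_k^{-1}(w)$ lie in the unit ball. The total volume of the cores is bounded below.

*Step 2.* Reveal $W_j=\tau_\omega(V_j)$ for all $j$, which can only help the predictor. Given $W_j=w$, the units of area $j$ have law $Q_{w,\tau_\omega^{-1}(w)}$.

Let $\omega$ and $\omega'$ differ only in coordinate $k$. In Cases 1 and 3, $W_j$ has the same law under both. In Case 2, the ratio of its two densities is bounded above and below. It equals $1+O(\delta/h)$ on the cell and one elsewhere. The divergence contributed by $W_2,\dots,W_J$ is thus at most $CJ\delta^2/h\le C$.

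Now condition on $W_1=w$, with $w$ in the core of cell $k$. By (14) and (5), the divergence between the two laws of all observations is at most
$$
C+C(1+Jh^d)\,nt\delta^2\le C+Cn\,m(\delta)\delta^{2+1/\rho}\le C.
$$
The two values of $V_1$ are $w$ and $\tau_k^{-1}(w)$. Hence the two conditional probabilities of an error of at least $c\delta$ have a sum that is bounded below.

The density of $W_1$ is bounded below on the cores under every $\omega$. Integrate over the core, sum over $k$ and average over $\omega$. The average of $P_\omega(\|\hat V-V_1\|\ge c\delta,\ \|V_1\|\le R)$ is then bounded below, which proves the claim. ∎

### S.5 Proof of Theorem 1

(a) If $J>n^{1/(2\rho)+d/2}$, keep only $\lceil n^{1/(2\rho)+d/2}\rceil$ areas. This leaves $r=n^{-1/2}$ unchanged, so we may assume $J\le n^C$. Take $\delta=r$. It suffices to treat subsequences of three types.

- If $m(\delta)$ is bounded, or if $s=1$ and $m(\delta)=J\delta^d$, use (N) and Lemma 3.
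- If $s>1$ and $m(\delta)=J\delta^{d/s}\to\infty$, use (P) and Lemma 4.
- If $d=1$ and $m(\delta)=\min(J,J^2\delta^2)\to\infty$, use (R) and Lemma 6.

In each case, $\Delta=O_P(\delta)$ and $N\ge c\,m(\delta)$ w.h.p. Also $t^\rho=\delta$, and (5) gives $(Nn_2t)^{-1/2}\le C\delta$. Lemma 2 yields $\|\hat V-v_1\|+\|\hat\theta_{\rm B}-\theta_{\rm B}\|=O_P(r)$.

(b) By Proposition 1, it remains to prove the bound $cn^{-1/2}$. Take the Pareto model $P_v=Q_{v,v}$ and treat it as known. The other areas are then independent of $V_1$ and of the data of area 1. For a unit vector $a$, the divergence between $P_v^{\otimes n}$ and $P_{v+a/\sqrt n}^{\otimes n}$ is bounded. Apply the two-point inequality and integrate over $\|v\|\le1/2$. ∎

### S.6 Proof of Theorem 2

Differentiability in quadratic mean gives $\nabla_vH_{v_1}(z)=E[\mathbf 1\{(X,Y)\le z\}\dot\ell]$. By (9), $\mathcal I$ is nonsingular. By (4),
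$$
\varepsilon_n/h=O(n^{-c}),\qquad Jh^d\,nt\delta^2\ge1,\qquad Jh^d\ge n^c. \tag{15}
$$
We write $\tilde O$ for $O_P$ up to a power of $\log n$, uniformly in $j\in\mathcal A$, and put $s'=\min(s,2)$.

*Step 1.* Lemmas 2 and 4, applied to the preliminary fit, give $\max_{j\in\mathcal A\cup\{1\}}\|\tilde V_j-V_j\|=O_P(\varepsilon_n)$. Hence, uniformly in $z$ and $j\in\mathcal A$,
$$
\hat H_j(z)-\hat H_1(z)=\nabla_vH_{v_1}(z)^\top(\tilde V_j-\tilde V_1)+O_P(\varepsilon_n+h^{s'}).
$$
By Lemma 4, the vectors $(\tilde V_j-\tilde V_1)/h$ have a nondegenerate Gram matrix. Thus $\hat\Gamma$ and $\hat\Omega$ differ by $O_P(n^{-c})$ from $\Gamma=E[\mathbf b\dot\ell^\top]$ and $\Omega={\rm cov}(\mathbf b)$, both computed under $P_{v_1}$.

The matrix $\Xi=(\Omega+k^{-1}{\rm Id})^{-1}\Gamma$ minimizes
$$
E\|\dot\ell-\Xi^\top(\mathbf b-E\mathbf b)\|^2+k^{-1}{\rm tr}(\Xi^\top\Xi).
$$
Indicators of rational orthants span a dense subspace of $L^2(P_{v_1})$, so the minimum tends to zero. In particular, $\Gamma^\top\Xi\to\mathcal I$. Since $k=\lceil\log n\rceil$, we also have $\hat\Xi-\Xi=O_P(n^{-c})$.

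Put $\mu(v)=\int T\,dP_v$. It follows that, in probability,
$$
\hat{\mathcal I}\to\mathcal I,\qquad D\mu(v_1)\to{\rm Id},\qquad\int\|T-\mu(v_1)-\mathcal I^{-1}\dot\ell\|^2dP_{v_1}\to0. \tag{16}
$$
Moreover, $\|T\|_\infty$ and the $C^s$ norm of $\mu$ are $\tilde O(1)$. Hence, w.h.p., $\mu$ is invertible on a ball of radius $(\log n)^{-C}$ around $v_1$, and its inverse has $C^s$ norm $\tilde O(1)$.

*Step 2.* Put $\epsilon_j=\bar T_j-\mu(V_j)$. By Hoeffding's inequality, $\epsilon_j=\tilde O(n^{-1/2})$, also for $j=1$. The new coordinates therefore satisfy $w_j=(V_j-v_1)/h+o_P(1)$ uniformly, and condition (i) holds.

Let $q_{\alpha_0}$ be the Taylor polynomial at zero of $w\mapsto\mu^{-1}(\bar T_1+hw)$. It is admissible w.h.p., and
$$
q_{\alpha_0}(w_j)=\mu^{-1}(\bar T_j)+\tilde O(h^s)=V_j+D\mu(V_j)^{-1}\epsilon_j+\tilde O(\delta+n^{-s'/2}).
$$
Expanding the exponential in $\bar\Psi$ gives
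$$
\bar\Psi(\alpha_0,\theta_{\rm B})=-\frac1N\sum_{\mathcal A}M_j(w_j)\epsilon_j+\tilde O(\delta+n^{-s'/2}),
$$
where
$$
M_j(w)=E_X\left[(\mathbf f(w)\otimes X_{\rm A},\,X_{\rm B})\,\pi_j(X)X_{\rm A}^\top\right]D\mu(V_j)^{-1}
$$
is bounded and Lipschitz on bounded sets.

Replace $w_j$ in $M_j$ by $w_j-\epsilon_j/h=\{\mu(V_j)-\bar T_1\}/h$. This changes the average by $\tilde O\{1/(nh)\}$. Now condition on the random effects, the preliminary data and the data of area 1. The new summands are independent and centred, so their average is $\tilde O\{(nN)^{-1/2}\}$.

By (15), all these terms are $o_P(n^{-1/2})$. So are $t^\rho$ and $(Nn_2t)^{-1/2}$. Lemma 2 gives
$$
\hat V=\mu^{-1}(\bar T_1)+o_P(n^{-1/2}),\qquad\hat\theta_{\rm B}=\theta_{\rm B}+o_P(n^{-1/2}).
$$

*Step 3.* The mean $\bar T_1$ uses $n-o(n)$ units that are independent of $T$. By (16) and Chebyshev's inequality,
$$
\sqrt n\{\bar T_1-\mu(v_1)\}=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}\dot\ell(X_{i1},Y_{i1})+o_P(1).
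$$
Finally, $\mu^{-1}(\bar T_1)-v_1=\{{\rm Id}+o_P(1)\}\{\bar T_1-\mu(v_1)\}$, and the central limit theorem completes the proof. ∎
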